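# On the Provable Effectiveness of Masking: Mirror Descent without a Mirror Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Random masks and gradient alignment are believed to help on heterogeneous losses by singling out the parameters with high curvature. Existing guarantees for adapting to such curvature compare against one fixed preconditioner, so they degrade polynomially when the curvature changes along the trajectory. We study convex losses whose Hessian is everywhere within a factor $\kappa$ of $\mathrm{diag}(L_1(\theta_1),\dots,L_d(\theta_d))$. The $L_i$ are *unknown functions* with values in $[1,\Lambda]$, and they may change arbitrarily fast. We give an optimizer, driven by Bernoulli masks and an alignment test, that reaches relative error $\varepsilon$ with $\kappa^{5/2}\,\mathrm{polylog}(d\kappa\Lambda/\varepsilon)$ first-order queries. It therefore competes with mirror descent under every separable mirror map at once, without being given any of them. When the curvature scales are constant, we also show that binary alignment masks and one scalar step size suffice.

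## 1. Introduction

The curvature of a training loss can differ by orders of magnitude between parameters, and it changes as the parameters move. Optimizers usually respond by estimating a preconditioner. Joo et al. (2026) found a different remedy. Their SkipUpdate discards parameter updates at random, their Magma also damps updates with poor momentum–gradient alignment, and both outperform strong dense optimizers.

Joo et al. suggest that masks expose curvature without computing it, and that alignment picks out the parameters that limit the step size. Their convergence theorem shows that damping those parameters would help. It does not show that masks and alignment can find them.

We prove that they can, in a setting where there may be no good fixed preconditioner at all. Each coordinate has its own unknown curvature profile, which may contain flat stretches, near-kinks and steep walls. The coordinates are coupled, so a flat coordinate may show a large gradient change only because a stiff one moved.

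A Bernoulli mask resolves this ambiguity because it is a randomized experiment. The interference that a coordinate receives is independent of that coordinate's own coin. As a result, the mean of its clipped alignment never overstates its curvature, however large the interference is. We use this to measure all coordinates at once over a geometric grid of distances, and we assemble the measurements into a mirror map.

The paper makes three contributions. ***(i) Methodological:*** an alignment test recovers the curvature of all $d$ coordinates from a number of masked gradients that is polylogarithmic in $d$ and $\Lambda$. ***(ii) Theoretical:*** the resulting optimizer converges linearly in any unknown separable geometry, with polylogarithmic dependence on both $d$ and $\Lambda$. ***(iii) Structural:*** masks alone can replace constant block-wise learning rates, no deterministic probe can replace the random test, and exact local curvature is not enough.

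## 2. Losses with Drifting Curvature

**Notation.** The loss $l:\mathbb R^d\to\mathbb R$ is twice continuously differentiable, with minimizer $\theta^*$ and minimum $l_*$. A *query* returns $l(\theta)$ and $\nabla l(\theta)$. We write $\|x\|_D^2=x^\top Dx$, and $\mathrm{clip}_\tau$ for the projection onto $[-\tau,\tau]$.

**Assumption 1.** There are $\kappa\ge1$, $\Lambda\ge2$ and continuous functions $L_i:\mathbb R\to[1,\Lambda]$ such that for all $\theta$,
$$
\kappa^{-1}D(\theta)\preceq\nabla^2l(\theta)\preceq D(\theta),\qquad D(\theta)=\mathrm{diag}\big(L_1(\theta_1),\dots,L_d(\theta_d)\big).
$$

The optimizer knows $\kappa$ and $\Lambda$ but not the $L_i$. The lower limit $1$ is a normalization of the loss.

**Background: mirror descent and preconditioning.** Let $\phi(\theta)=\sum_i\phi_i(\theta_i)$ with $\phi_i''=L_i$. Assumption 1 says that $l$ is smooth and strongly convex relative to $\phi$. If $\phi$ is known, mirror descent converges linearly at rate $1-1/\kappa$ (Lu et al., 2018).

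For example, take a loss that has condition number $\kappa$ after diagonal rescaling, and add any separable convex $C^2$ function with bounded second derivatives. The sum satisfies Assumption 1 with the same $\kappa$.

A fixed preconditioner cannot substitute for $\phi$. If some $L_i$ takes both values $1$ and $\Lambda$, then $\partial_i^2l$ varies by a factor of at least $\Lambda/\kappa$. Every fixed preconditioner, even a full matrix, then leaves a condition number of at least $\Lambda/\kappa$. The standard black-box bounds are thus polynomial in $\Lambda$ (accelerated gradient methods) or in $d$ (cutting-plane methods).

**Main result.** Masking removes both polynomial dependences.

**Theorem 2.** *Let Assumption 1 hold and let $\varepsilon,\delta\in(0,1/3)$. From any $\theta_0$, masked mirror descent (Algorithm 2) returns, with probability at least $1-\delta$, a point $\theta$ with*
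$$l(\theta)-l_*\le\varepsilon\,\big(l(\theta_0)-l_*\big).$$
*The number of queries is*
$$
O\!\left(\kappa^{5/2}\,\mathcal L^4\,\log\frac1\varepsilon\right),\qquad \mathcal L=\log\frac{d\kappa\Lambda\log(1/\varepsilon)}{\delta}.
$$

The theorem needs no self-concordance, Lipschitz Hessian or other control on how fast the $L_i$ vary. To our knowledge, no earlier bound for this class is polylogarithmic in both $d$ and $\Lambda$, even for $\kappa=2$. Appendix A contains all proofs.

## 3. Random Masking as a Measurement

Fix a center $z\in\mathbb R^d$ and a radius $w>0$. We want to estimate the mean curvatures
$$c_i=\frac1{2w}\int_{z_i-w}^{z_i+w}L_i(s)\,ds .$$

For an active set $J\subseteq[d]$, draw independent $m_i\sim\mathrm{Bernoulli}(1/2)$. Set $\sigma_i=2m_i-1$ on $J$ and $\sigma_i=0$ elsewhere. The points $z\pm w\sigma$ are the outcomes of one element-wise SkipUpdate step under a mask and under its complement. Define the *alignment*
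$$
A_i=\sigma_i\,\frac{\nabla_il(z+w\sigma)-\nabla_il(z-w\sigma)}{2w},\qquad i\in J. \tag{1}
$$

> **Algorithm 1: alignment test.** Set $J=[d]$ and repeat $\lfloor\log_2(d\Lambda)\rfloor+1$ times:
>
> 1. Evaluate (1) for $n=\lceil C\kappa^2\log(d\Lambda/\delta)\rceil$ fresh masks, where $C$ is an absolute constant.
> 2. For each $i\in J$ and each power of two $\tau\in[1,16\Lambda]$, compute the sample mean $\bar a_i(\tau)$ of $\mathrm{clip}_\tau(A_i)$ and the sample frequency $\bar\pi_i(\tau)$ of $|A_i|>\tau$.
> 3. If some $\tau$ has $\bar\pi_i(\tau)\le1/8$ and $\bar a_i(\tau)\ge\tau/(32\kappa)$, set $\hat c_i=4\kappa\,\bar a_i(\tau)$ and remove $i$ from $J$.
>
> Any coordinate left in $J$ receives $\hat c_i=\Lambda$.

**Proposition 3.** *Under Assumption 1, Algorithm 1 makes $O(\kappa^2\log^2(d\Lambda/\delta))$ queries. With probability at least $1-\delta$, it returns $c_i\le\hat c_i\le8\kappa c_i$ for all $i$ simultaneously.*

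Interference can postpone the acceptance of a coordinate, but it cannot corrupt an accepted estimate. Accepted coordinates are masked out of later rounds, and each round removes at least half of the remaining total curvature. The interference therefore dies out geometrically.

## 4. Masked Mirror Descent

Interval averages do not reveal where the curvature sits inside an interval, and a wall may occupy a tiny part of it. We deal with this by averaging the loss over learning rates along the current displacement. This one-dimensional average regularizes all $d$ curvature profiles at once.

**Setup.** The method runs in epochs. Translate coordinates so that the current epoch starts at $0$, and stop if $\nabla l(0)=0$. For the analysis, normalize $l_*=0$ and write $\Gamma=l(0)$. Put $R=\kappa\|\nabla l(0)\|$. Since $\kappa^{-1}I\preceq\nabla^2l\preceq\Lambda I$,
$$
\|\theta^*\|\le R,\qquad\|\theta^*\|^2\le2\kappa\Gamma,\qquad R^2\le2\kappa^2\Lambda\Gamma. \tag{2}
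$$

Set
$$
q=\lceil1000\sqrt\kappa\rceil,\qquad Q=q\,\lceil\log(2^{10}\kappa^2\Lambda^2)\rceil,\qquad h=\frac{\log2}{2Q},
$$
so that $qh\le1/20$. Let $\rho_j=e^{(j-Q)h}$ for $j\in\mathbb Z$, and let $w_j\propto e^{-|j|/q}$ be probability weights on $|j|\le Q$. On this range $\rho_j\in[1/2,1]$. Define
$$
F(u)=\sum_{|j|\le Q}w_j\,l(\rho_ju),\qquad M_i(s)=\sum_{|j|\le Q}w_j\rho_j^2L_i(\rho_js)\in[1/4,\Lambda].
$$
By Assumption 1 and convexity,
$$
\kappa^{-1}\mathrm{diag}(M_i(u_i))\preceq\nabla^2F(u)\preceq\mathrm{diag}(M_i(u_i)),\qquad F(\theta^*)\le\Gamma/2. \tag{3}
$$

Let $r_k=Re^{-kh}$ and $K=\lceil h^{-1}\log(8000\,d\kappa^2\Lambda^2)\rceil$. Partition $[-R,R]$ into the *cells* $\pm[r_{k+1},r_k]$, for $0\le k<K$, and the *core* $[-r_K,r_K]$. For a function $P\ge0$, write
$$B_P(b,a)=\int_{\min(a,b)}^{\max(a,b)}|b-s|\,P(s)\,ds .$$
This is the Bregman divergence of a function with second derivative $P$.

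> **Algorithm 2: masked mirror descent.** Run $\lceil\log(1/\varepsilon)/\log(4/3)\rceil$ epochs of the following steps.
>
> 1. **Measure.** For each interval $I=\pm[r_{k+1},r_k]$ with $0\le k<K+2Q$, use Algorithm 1 to obtain estimates $\hat c_i(I)$ of the mean of $L_i$ on $I$. Divide $\delta$ equally among all calls in all epochs.
> 2. **Assemble.** On each cell $I$ set $\hat M_i=\sum_jw_j\rho_j^2\,\hat c_i(\rho_jI)$, and on the core set $\hat M_i=\Lambda$. Put $\mathcal B(v,u)=\sum_iB_{\hat M_i}(v_i,u_i)$.
> 3. **Descend.** From $u_0=0$, take $T=\lceil1568\kappa^2\log(600\kappa^2\Lambda)\rceil$ steps
> $$u_{t+1}=\arg\min_{u\in[-R,R]^d}\ \langle\nabla F(u_t),u\rangle+14\,\mathcal B(u,u_t).$$
> 4. **Restart** from the point of lowest loss among $\rho_ju_t$, for $0\le t\le T$ and $|j|\le Q$.

Each $\rho_jI$ in step 2 is one of the measured intervals. Step 3 separates over coordinates and only requires inverting piecewise linear functions.

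**Stability under rescaling.** The averaged quantities vary slowly from cell to cell, whatever the $L_i$ are.

**Lemma 4.** *For every integer $|k|\le q$, every $s\in\mathbb R$ and every $u\in\mathbb R^d$,*
$$M_i(e^{kh}s)\le4M_i(s),\qquad F(e^{kh}u)\le4F(u)+\Gamma .$$

**Descent lemma.** Inside a cell, $M_i$ may still be very irregular. The next lemma shows that this unresolved structure costs only a small fraction of the loss. Let $\mathcal E(v)=F(v)/100+\Gamma/200$.

**Lemma 5.** *Suppose all measurements in the epoch satisfy the conclusion of Proposition 3. Then for all $u,v\in[-R,R]^d$,*
$$
\frac{\mathcal B(v,u)}{112\kappa^2}-\mathcal E(v)\ \le\ F(v)-F(u)-\langle\nabla F(u),v-u\rangle\ \le\ 14\,\mathcal B(v,u)+\mathcal E(v).
$$

**Convergence analysis.** Up to the slack $\mathcal E$, Lemma 5 makes $F$ smooth and strongly convex relative to a *known* mirror map, with condition number $O(\kappa^2)$. Since $F(\theta^*)\le\Gamma/2$, mirror descent reaches $F\le3\Gamma/4$. As $F$ is an average of values of $l$, each epoch removes at least a quarter of the gap. Theorem 2 follows by restarting.

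## 5. Discussion

**Masks alone replace constant learning rates.** Suppose the coordinates are grouped into blocks, and $D$ is constant in $\theta$ and scalar on each block. In this case no curvature needs to be stored.

An *alignment sweep* at $\theta$ sets $g=\nabla l(\theta)$ and starts with all blocks active. It runs $N=\lceil4\kappa\log(2\Lambda^2)\rceil$ rounds, stopping early if $g$ vanishes on the active blocks. Each round does the following:

1. Restrict $-g$ to the active blocks, and find $\theta'$ by exact line search from $\theta$ in that direction.
2. Mask every active block $b$ with $\langle\nabla_bl(\theta'),g^{(b)}\rangle\le\frac12\|g^{(b)}\|^2$.

The sweep returns the best $\theta'$.

**Proposition 6.** *Each sweep multiplies $l-l_*$ by at most $1-1/(8\kappa N)$. Hence $O(\kappa^3\log^2\Lambda\,\log(1/\varepsilon))$ line searches reach relative error $\varepsilon$, in any dimension.*

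By comparison, dense methods whose iterates lie in the span of past gradients need $\Omega(\sqrt\Lambda)$ steps on high-dimensional diagonal quadratics (Nemirovski and Yudin, 1983). Those problems have $\kappa=1$.

**Why the measurement is random.** Proposition 3 has no efficient deterministic counterpart.

**Proposition 7.** *For $\kappa=12$ and $\Lambda=4d$, any deterministic procedure that always returns $c_i\le\hat c_i\le8\kappa c_i$ for all $i$ needs at least $d/96$ queries, even on quadratics.*

**Why it uses intervals.** Call a sequence of iterates *coordinate-symmetric* if two coordinates agree at the next step whenever their values, gradient entries and Hessian diagonal entries have agreed at all steps so far. Adam, RMSProp and their cautious variants have this property under any scalar step-size rule. On separable losses, so does Newton's method.

**Proposition 8.** *For every $n\ge1$ there is a separable loss satisfying Assumption 1 with $\kappa=1$, $d=2n$ and $\Lambda=128n^3$, for which the following holds. Every coordinate-symmetric sequence with $\theta_0=0$ and $l(\theta_t)\le l(\theta_0)$ for all $t$ satisfies*
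$$l(\theta_t)-l_*\ge\tfrac18\big(l(\theta_0)-l_*\big)\qquad\text{for all }t\le n.$$

Thus Newton's method with exact Hessians and exact line search needs $\Omega(\Lambda^{1/3})$ steps on this class. Algorithm 2 avoids the obstruction because its probes may leave the sublevel set.

**Scope.** Algorithm 2 uses the same two ingredients as Magma, but it is a different algorithm, and we prove nothing new about Magma itself. The analysis assumes convexity and exact gradients. Dependence of one coordinate's curvature on the other coordinates is covered only through $\kappa$. The constants are large, the exponent $5/2$ is not claimed to be optimal, and we report no experiments. Proposition 7 concerns measurement only, so a deterministic version of Theorem 2 remains possible.

## 6. Literature Review

**Masking and alignment.** RPROP (Riedmiller and Braun, 1993), cautious optimizers (Liang et al., 2024) and Magma (Joo et al., 2026) all adjust updates according to agreement between gradient signals. The alignment sweep belongs to this family. Its freezing of coordinates also resembles methods for packing linear programs (Young, 2001).

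**Learning a fixed preconditioner.** The closest guarantees treat constant $L_i$. Kunstner et al. (2023) match the best diagonal preconditioner up to a factor $\sqrt{2d}$. Gao et al. (2024) learn a scaling by online learning. Tyurin et al. (2026) report an accelerated rate, up to an additive overhead, for an unknown constant diagonal metric. For quadratics, Jambulapati et al. (2023) compute a near-optimal diagonal preconditioner with $\tilde O(\kappa^{3/2})$ matrix–vector products.

These results depend on their condition number more mildly than Theorem 2 depends on $\kappa$. Under Assumption 1, however, their condition number can be $\Lambda/\kappa$ or larger.

**Relative smoothness.** Bauschke et al. (2017) and Lu et al. (2018) analyze mirror descent when the reference function is supplied. Our last step is their argument, with additive slack in the manner of Devolder et al. (2014). Tan et al. (2023) learn mirror maps from a training distribution of problems, whereas we learn one from queries to a single loss.

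**Random probes.** Estimating a diagonal with random signs goes back to Hutchinson (1989) and Bekas et al. (2007). Spall (2000) estimates Hessians from two-sided gradient differences like (1), and AdaHessian (Yao et al., 2021) uses sign probes in training. What we add is the clipped acceptance test and the removal of accepted coordinates, which give a relative guarantee for every coordinate of a nonquadratic loss. Averaging over step lengths is related to the random scaling of Zhang and Cutkosky (2024).

## 7. Conclusion

Random masks and an alignment test identify curvature coordinate by coordinate, despite coupling and arbitrarily fast variation. This makes the geometry of every separable mirror map available to a first-order optimizer, at a cost polynomial in $\kappa$ and polylogarithmic in everything else. The main open question is whether the same holds when each $L_i$ may depend on the whole parameter vector.

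## A. Proofs of Claims

We first record a secant inequality. Let $y=\nabla l(x+p)-\nabla l(x)$ and $\bar D=\int_0^1D(x+tp)\,dt$. Then $y=\bar Hp$ for a symmetric $\bar H$ with $\bar D/\kappa\preceq\bar H\preceq\bar D$. This implies $\bar H\bar D^{-1}\bar H\preceq\bar H$, so
$$
\|y\|_{\bar D^{-1}}^2\le\langle y,p\rangle,\qquad\kappa^{-1}\|p\|_{\bar D}^2\le\langle y,p\rangle\le\|p\|_{\bar D}^2. \tag{4}
$$

### A.1 Proof of Proposition 3

**Signal and interference.** Condition on $J$, and fix $i\in J$ and all signs other than $\sigma_i$. Let $G_\pm(s)$ be $\nabla_il$ at the point whose $i$th coordinate is $z_i+s$ and whose other coordinates are those of $z\pm w\sigma$. Then
$$A_i=\sigma_i\,\frac{G_+(\sigma_iw)-G_-(-\sigma_iw)}{2w}.$$
Averaging over the two values of $\sigma_i$ gives
$$
S_i=\frac{G_+(w)-G_+(-w)+G_-(w)-G_-(-w)}{4w}\in[c_i/\kappa,\ c_i],
$$
because $L_i(z_i+s)/\kappa\le G_\pm'(s)\le L_i(z_i+s)$. Hence $A_i=S_i+\sigma_iW_i$, where neither $S_i$ nor $W_i$ depends on $\sigma_i$.

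The mean of $\mathrm{clip}_\tau(A_i)$ over $\sigma_i$ is
$$\tfrac12\big[\mathrm{clip}_\tau(W_i+S_i)-\mathrm{clip}_\tau(W_i-S_i)\big].$$
It lies in $[0,S_i]$, and it equals $S_i$ when $|W_i|+S_i\le\tau$. When $|W_i|+S_i>\tau$, at least one value of $\sigma_i$ gives $|A_i|>\tau$. With $a_i(\tau)=\mathbb E\,\mathrm{clip}_\tau(A_i)$ and $\pi_i(\tau)=\mathbb P(|A_i|>\tau)$, we obtain
$$
(1-2\pi_i(\tau))\,c_i/\kappa\le a_i(\tau)\le c_i. \tag{5}
$$

Take $C$ large enough. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$|\bar a_i(\tau)-a_i(\tau)|\le\frac{\tau}{64\kappa},\qquad|\bar\pi_i(\tau)-\pi_i(\tau)|\le\frac1{16}$$
for all rounds, active coordinates and thresholds. We work on this event.

**Accepted estimates are correct.** If $i$ is accepted at $\tau$, then $\pi_i\le3/16$ and $\bar a_i/2\le a_i\le3\bar a_i/2$. By (5),
$$c_i\le\tfrac85\kappa a_i\le4\kappa\bar a_i=\hat c_i\le8\kappa a_i\le8\kappa c_i .$$

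**Every coordinate is accepted.** Apply (4) with $x=z-w\sigma$ and $p=2w\sigma$. Since $\bar D_{ii}=c_i$ on $J$,
$$\sum_{i\in J}A_i^2/c_i\le\sum_{i\in J}c_i .$$
So the coordinates with $\mathbb EA_i^2>2c_i^2$ carry at most half of $\sum_{i\in J}c_i$.

For any other $i\in J$, take the power of two $\tau\in[8c_i,16c_i)$. Markov's inequality gives $\pi_i\le1/32$, so $\bar\pi_i\le1/8$. By (5), $a_i\ge15\tau/(256\kappa)$, so $\bar a_i\ge11\tau/(256\kappa)>\tau/(32\kappa)$. Thus $i$ is accepted.

Each round therefore at least halves $\sum_{i\in J}c_i$. This sum starts at most $d\Lambda$ and is at least $1$ while $J\neq\emptyset$. Hence $J$ is empty at the end. Each round makes $2n$ queries. ∎

### A.2 Proof of Lemma 4

The normalizing constant of the weights is at least $q/e$. The total weight of the $2q$ indices with $Q-q<|j|\le Q$ is therefore
$$\omega\le2e^2e^{-Q/q}\le\frac1{64\kappa^2\Lambda^2}.$$
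We have $e^{kh}\rho_j=\rho_{j+k}$. If $|j+k|\le Q$, then $w_j\le e\,w_{j+k}$, and the remaining indices have total weight at most $\omega$. Since $M_i\ge1/4$ and $qh\le1/20$,
$$M_i(e^{kh}s)\le e^{1+2qh}M_i(s)+\omega\Lambda\le4M_i(s).$$

In the same way, using $l\ge0$,
$$F(e^{kh}u)\le eF(u)+\omega\max_{0\le\rho\le2}l(\rho u).$$
Some $|j|\le Q$ has $l(\rho_ju)\le F(u)$, and so $\|\rho_ju-\theta^*\|^2\le2\kappa F(u)$. With (2) and $\rho_j\ge1/2$, this gives $\|u\|^2\le16\kappa(F(u)+\Gamma)$. For $0\le\rho\le2$ it follows that
$$l(\rho u)\le\Lambda\big(4\|u\|^2+\|\theta^*\|^2\big)\le66\kappa\Lambda\,(F(u)+\Gamma).$$
Since $66\kappa\Lambda\omega\le1$, the second claim follows. ∎

### A.3 Proof of Lemma 5

Let $\bar M_i$ be the function that equals the mean of $M_i$ on each cell and on the core. Define
$$e_i(b)=5h|b|\int_{b\cdot[e^{-5h},\,e^{5h}]}M_i(s)\,ds,\qquad\eta=\Lambda Rr_K .$$
By (2) and the choice of $K$, we have $10d\eta\le\Gamma/400$.

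**Step 1: cell means determine the divergence.** We claim that for all $a,b\in[-R,R]$ and $P,P'\in\{M_i,\bar M_i\}$,
$$
B_P(b,a)\le14\,B_{P'}(b,a)+e_i(b)+6\eta. \tag{6}
$$

For a cell $I$, put $V(I)=\max_{s\in I}|b-s|\cdot\int_IM_i$. This bounds the contribution of $I$ to either divergence. Let $\Sigma$ be the sum of $V(I)$ over cells that lie entirely between $a$ and $b$ and have $\mathrm{dist}(b,I)\ge|I|$. On such a cell, $|b-s|$ varies by a factor of at most two. Hence $B_{P'}(b,a)\ge\Sigma/2$.

Call a cell *near* if $\mathrm{dist}(b,I)<3|I|$, and *far* otherwise. There are four kinds of contribution to $B_P(b,a)$.

- The core contributes at most $4\eta$.
- For $s$ in a near cell, $|b-s|<4|I|\le4(e^h-1)|s|$. This implies $s\in b\cdot[e^{-5h},e^{5h}]$ and $|b-s|\le5h|b|$. So near cells contribute at most $e_i(b)$ in total.
- Far cells that lie entirely between $a$ and $b$ contribute at most $\Sigma$.
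- At most one other cell contributes, namely a far cell $I$ with $a$ in its interior.

In the last case, let $I'$ be the neighbor of $I$ on the side of $b$. If $I'$ is the core, then $|I|\le r_K$ and $V(I)\le2\eta$. Otherwise $I'=e^{\pm h}I$. Then $I'$ lies between $a$ and $b$, and $\mathrm{dist}(b,I')\ge3|I|-|I'|\ge|I'|$, so $I'$ is counted in $\Sigma$. By Lemma 4,
$$V(I)\le4e^h\cdot\tfrac43\,V(I')\le6\Sigma .$$

Altogether $B_P(b,a)\le7\Sigma+e_i(b)+6\eta$, which proves (6).

**Step 2: the unresolved part is small.** Let $\gamma=qh$. Dilate the interval $b\cdot[e^{-5h},e^{5h}]$ by $e^{kh}$, for each multiple $k$ of $10$ with $|k|\le q/2-5$. This gives at least $q/20$ intervals with disjoint interiors inside $b\cdot[e^{-\gamma/2},e^{\gamma/2}]$. By Lemma 4, each carries at least a fifth of the $M_i$-mass of the original interval. Hence
$$e_i(b)\le\frac{500h}{q}\,|b|\int_{b\cdot[e^{-\gamma/2},\,e^{\gamma/2}]}M_i(s)\,ds .$$

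Let $\psi(t)=F(tv)$. By (3), $\psi''(t)\ge\kappa^{-1}\sum_iv_i^2M_i(tv_i)$. Integrating over $[e^{-\gamma/2},e^{\gamma/2}]$ gives
$$\sum_ie_i(v_i)\le\frac{500h\kappa}{q}\big[\psi'(e^{\gamma/2})-\psi'(e^{-\gamma/2})\big].$$
The function $\psi$ is convex and nonnegative. By Lemma 4, the bracket is therefore at most
$$
\frac{\psi(e^\gamma)}{e^\gamma-e^{\gamma/2}}+\frac{\psi(e^{-\gamma})}{e^{-\gamma/2}-e^{-\gamma}}\le\frac5\gamma\,\big(4F(v)+\Gamma\big).
$$
Since $q^2\ge10^6\kappa$, we conclude that
$$
\sum_ie_i(v_i)+10d\eta\le\frac{2500\kappa}{q^2}\big(4F(v)+\Gamma\big)+\frac\Gamma{400}\le\mathcal E(v). \tag{7}
$$

**Step 3: conclusion.** Write $D_F=F(v)-F(u)-\langle\nabla F(u),v-u\rangle$. Taylor's formula and (3) give
$$D_F\le\sum_iB_{M_i}(v_i,u_i)\le\kappa D_F .$$
By the hypothesis on the measurements, $\bar M_i\le\hat M_i$ everywhere and $\hat M_i\le8\kappa\bar M_i$ outside the core.

Applying (6) with $(P,P')=(M_i,\bar M_i)$, and then (7), gives $D_F\le14\mathcal B(v,u)+\mathcal E(v)$. Applying (6) with the roles exchanged gives
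$$
\mathcal B(v,u)\le8\kappa\sum_iB_{\bar M_i}(v_i,u_i)+4d\eta\le8\kappa\big(14\kappa D_F+\mathcal E(v)\big),
$$
which implies the lower bound. ∎

### A.4 Proof of Theorem 2

By Proposition 3 and a union bound, all measurements succeed with probability at least $1-\delta$. Assume that they do, and consider one epoch.

Write $\mathcal B_t=\mathcal B(\theta^*,u_t)$. By (2), $\theta^*\in[-R,R]^d$. The optimality condition for $u_{t+1}$ and the three-point identity for Bregman divergences (Chen and Teboulle, 1993) give
$$\langle\nabla F(u_t),u_{t+1}-\theta^*\rangle+14\,\mathcal B(u_{t+1},u_t)\le14\,(\mathcal B_t-\mathcal B_{t+1}).$$
Apply the upper bound of Lemma 5 with $(v,u)=(u_{t+1},u_t)$, and the lower bound with $(v,u)=(\theta^*,u_t)$. With $\lambda=1/(1568\kappa^2)$, this yields
$$
F(u_{t+1})-\mathcal E(u_{t+1})\le F(\theta^*)+\mathcal E(\theta^*)+14\big[(1-\lambda)\mathcal B_t-\mathcal B_{t+1}\big]. \tag{8}
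$$

By (3), $F(\theta^*)+\mathcal E(\theta^*)\le0.51\,\Gamma$. Suppose that $F(u_t)>3\Gamma/4$ for all $1\le t\le T$. Then the left side of (8) exceeds $0.73\,\Gamma$, so
$$14\,\mathcal B_{t+1}\le14(1-\lambda)\mathcal B_t-\Gamma/5\qquad(0\le t<T).$$
Since $\hat M_i\le8\kappa\Lambda$, (2) gives $\mathcal B_0\le8\kappa^2\Lambda\Gamma$. By the choice of $T$,
$$14\,\mathcal B_T\le112\kappa^2\Lambda\Gamma e^{-\lambda T}-\Gamma/5<0,$$
which is impossible. Hence $F(u_t)\le3\Gamma/4$ for some $t$, and so $l(\rho_ju_t)\le3\Gamma/4$ for some $j$. Each epoch thus multiplies the gap by at most $3/4$, which gives the stated accuracy.

For the query count, note that $Q=O(\sqrt\kappa\,\mathcal L)$ and $K=O(\sqrt\kappa\,\mathcal L^2)$. An epoch makes $2(K+2Q)$ calls to Algorithm 1, each costing $O(\kappa^2\mathcal L^2)$ queries. The descent costs $(T+1)(2Q+1)=O(\kappa^{5/2}\mathcal L^2)$ more. There are $O(\log(1/\varepsilon))$ epochs. ∎

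### A.5 Proof of Proposition 6

Consider one round. Let $u$ be $g$ restricted to the active blocks, and let $u'$ be $g$ restricted to the blocks masked in this round. Write $\theta'=\theta-\alpha u$ and $y=g-\nabla l(\theta')$.

Exact line search gives $\langle y,u\rangle=\|u\|^2$. Surviving blocks contribute at most half of this, so $\langle y,u'\rangle\ge\|u\|^2/2$. By (4),
$$\|y\|_{D^{-1}}^2\le\alpha\|u\|^2,\qquad\alpha\|u\|_D^2\le\kappa\|u\|^2 .$$
The Cauchy–Schwarz inequality then gives
$$\|u'\|_D^2\ge\frac{\|u\|^2}{4\alpha}\ge\frac{\|u\|_D^2}{4\kappa}.$$
At the end of the sweep, the active part $u$ therefore satisfies
$$\|u\|_{D^{-1}}^2\le\|u\|_D^2\le\frac{\|g\|_D^2}{2\Lambda^2}\le\frac12\|g\|_{D^{-1}}^2 .$$

Every block masked in a round has $\|y^{(b)}\|\ge\|g^{(b)}\|/2$. Also $\langle\nabla l(\theta'),\theta-\theta'\rangle=0$, and $l$ is convex and $1$-smooth in $\|\cdot\|_D$. Hence
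$$l(\theta)-l(\theta')\ge\tfrac12\|y\|_{D^{-1}}^2\ge\tfrac18\|u'\|_{D^{-1}}^2 .$$
Summed over the rounds, these decreases total at least $\|g\|_{D^{-1}}^2/16$. By strong convexity, this is at least $(l(\theta)-l_*)/(8\kappa)$. The best round achieves at least a $1/N$ share of the total. ∎

### A.6 Proof of Proposition 7

Suppose the procedure makes at most $T$ queries, where $1\le T<d/96$, and put $\tau=T/d$. Run it on $l_1(x)=\|x\|^2/(2\tau)$, which satisfies Assumption 1 with all $L_j=4/\tau$.

The queries span a subspace $U$ of dimension at most $T$. So some coordinate vector $e_i$ has a projection $p$ onto $U$ with $\|p\|^2\le\tau$. Let $\Pi$ be the projection onto $(e_i-p)^\perp\supseteq U$, and set $H=\Pi+\tau(I-\Pi)$. The loss $l_2(x)=\|x\|_H^2/(2\tau)$ gives the same answers as $l_1$ to all the queries.

Write $x=te_i+z$ with $z_i=0$. Since $\|e_i\|_H^2\le2\tau$, we have $\|x\|_H^2\le4(\tau t^2+\|z\|^2)$. The sine of the angle between $e_i-p$ and $e_i$ is $\|p\|$, so
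$$\|z\|\le\|\Pi x\|+\sqrt\tau\,\|(I-\Pi)x\|\le\sqrt2\,\|x\|_H .$$
Together with $\tau t^2\le\|x\|_H^2$, this gives $\tau t^2+\|z\|^2\le3\|x\|_H^2$.

Thus $l_2$ satisfies Assumption 1 with $\kappa=12$, $L_i=4$, and $L_j=4/\tau$ for $j\ne i$. The common output would have to satisfy $4/\tau\le\hat c_i\le96\cdot4$. This contradicts $\tau<1/96$. ∎

### A.7 Proof of Proposition 8

Choose a $C^2$ function $\chi$ that vanishes on $(-\infty,0]$ and has $0\le\chi''\le1$ and $\chi(1/(4n))\ge1/(64n^2)$. Set
$$l(\theta)=\frac12\sum_{i=1}^{2n}(\theta_i-1)^2+(\Lambda-1)\sum_{i=1}^n\chi\Big(\theta_i-\frac i{4n}\Big).$$
Then $l(0)=n$ and $l_*\ge0$. Moreover, $l(\theta)\le n$ forces $\theta_i<(i+1)/(4n)$ for every $i\le n$.

We claim that for $t\le n$, all coordinates $i>t$ have agreed at steps $0,\dots,t$ and have never exceeded $(t+1)/(4n)$. This holds for $t=0$.

Suppose it holds for some $t<n$. None of these coordinates has entered the region where its $\chi$ term is nonzero, so their derivatives have also agreed. By symmetry they agree at step $t+1$. The constraint on coordinate $t+1$ bounds their common value by $(t+2)/(4n)$, which proves the claim.

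For $t\le n$, the last $n$ coordinates are therefore at most $1/2$. Since $l$ is separable, $l(\theta_t)-l_*\ge n/8\ge(l(0)-l_*)/8$. ∎
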